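# Bias-free graph neural networks that solve all small convex quadratic programs solve all large ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (MPNNs) for convex optimization are trained on small instances and used on large ones. We determine how large the small instances must be for a worst-case guarantee to carry over. Consider a bias-free ReLU MPNN with weighted-sum aggregation, $T$ layers, and width $w$. We show that its run on any linearly constrained convex quadratic program is reproduced exactly on a program with $O(T^2w^2)$ variables, with the same prediction error, objective gap, and constraint violation. Hence, a guarantee that holds at this size holds at every size, without loss and regardless of the weights. The result extends to null-space projections, ratio tests, and a global node that computes inner products, and the quadratic bound is optimal in this model. With biases, the required size can be exponential in $T$, but one additional scale feature per node restores the quadratic bound. Admitting slightly asymmetric instances reduces it to $\Theta(Tw)$. Finally, for networks without a global node, we show that every size-independent error bound has a certificate that involves only single nodes and scalar matrices.

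## 1 Introduction

*Message-passing graph neural networks* (MPNNs) are attractive as learned optimization solvers because one set of weights applies to instances of every size. For *linearly constrained quadratic programs* (LCQPs), their expressivity is increasingly well understood. They can approximate optimal solutions (Chen et al., 2025), simulate interior-point methods, and retain feasibility through a null-space projection (Qian & Morris, 2025).

However, these results assert that suitable weights exist. They do not say whether a given network that performs well on small instances will do so on large ones. Qian & Morris (2025) study this question empirically. When the size of their generic instances doubles, the objective gap stays near 0.05% at fixed degree but rises to 4.8% at fixed density.

Locality gives little help here. The receptive field of a $T$-layer MPNN can contain exponentially many nodes, and a single projection couples all variables. Moreover, restricting a program to a subgraph changes its optimal solution. Arguments based on graph limits, in turn, incur the network's Lipschitz constant, which can be exponential in the depth. We therefore ask whether there is a moderate instance size beyond which a learned solver cannot fail in any new way.

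**Present work** We show that such a size exists and is quadratic in depth times width. A network touches the matrices of an instance through only $O(Tw)$ vectors. By convexity, a few more vectors certify the optimal solution. The nonlinear updates act on these vectors in the node basis, whereas the matrices act diagonally in their spectral bases. The only link between the two is a Gram matrix. We sparsify each basis separately while preserving this Gram matrix, and then glue the pieces into a new instance.

Specifically, we prove the following.

1. Every run of a homogeneous MPNN is reproduced exactly on an LCQP with $O(T^2w^2)$ variables, and this size is optimal (Theorems 1 and 3).
2. With biases, size $2^{\Omega(T)}$ can be necessary. A scale feature removes this obstruction for arbitrary update functions (Theorem 4).
3. If the small instances may be slightly asymmetric, size $\Theta(Tw)$ is necessary and sufficient (Theorem 5).
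4. A finite set of small instances controls the loss at every size, and small instances reproduce any run of gradient descent (Theorem 6).
5. Quadratic single-node certificates are complete for size-independent error bounds (Theorem 7).

### 1.1 Related work

**MPNNs for convex optimization** Chen et al. (2025) and Qian & Morris (2025) prove representation theorems for LCQPs. Chen et al. (2026) represent primal-dual methods for saddle-point problems on graphs, and Rosenbluth & Grohe (2025) characterize what one recurrent MPNN can compute across all sizes. These works construct particular networks. Our results apply to every choice of weights.

**Size generalization** Yehudai et al. (2021) show that MPNNs can fit small graphs and fail on large ones. Transferability results bound the change in output along convergent graph sequences under Lipschitz assumptions (Ruiz et al., 2020; Levin et al., 2025), and Le & Weber (2026) study the transfer of optimal values on sparse graphs. Closest in aim are Nerem et al. (2025) and Wittig et al. (2026), who obtain extrapolation from finite training sets through regularization, for instance for shortest paths. Tang et al. (2020) proposed homogeneous MPNNs to improve generalization across scales. We know of no earlier lossless guarantee whose instance size is polynomial in depth and width and independent of the weights.

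**Worst-case analysis and verification** Describing a run by its Gram matrix is the basis of performance estimation (Drori & Teboulle, 2014), which Bousselmi et al. (2024) extend to linear operators. That technique treats rotation-invariant methods, whereas an MPNN applies arbitrary nonlinear maps to individual coordinates. Our certificates are related to integral quadratic constraints (Lessard et al., 2016), and their completeness is analogous to the lossless S-procedure of Megretski & Treil (1993). Verifying MPNNs over general graphs of unbounded degree is undecidable (Sälzer & Lange, 2023).

**Sparsification** Preserving a Gram matrix through Carathéodory's theorem is classical; see, e.g., Maalouf et al. (2019). We also use the sparsification theorem of Batson et al. (2012). Graph condensation (Jin et al., 2022) searches heuristically for small graphs with the same gradients as a large one.

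### 1.2 Background

**Notation** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. A function $f$ is *$p$-homogeneous* if $f(\alpha h)=\alpha^p f(h)$ for all $\alpha>0$.

**Convex optimization problems** An LCQP has the form
$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Qx+c^\top x\quad\text{such that}\quad Ax=b,\ x\ge0,$$
where $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has full row rank. We allow $m=0$. An *instance* consists of such a program, a feasible starting point $x^0$, and labels $(x^*,\lambda^*,s^*)$ satisfying
$$Ax^*=b,\qquad Qx^*+c-A^\top\lambda^*=s^*,\qquad x^*,s^*\ge0,\qquad x_v^*s_v^*=0\ \text{ for all } v.\tag{1}$$
By convexity, (1) certifies that $x^*$ is optimal.

Variable node $v$ carries the data $z_v=(c_v,x^0_v,x^*_v,s^*_v)$, and constraint node $i$ carries $z_i=(b_i,\lambda^*_i)$. We use $u$ for a node of either type and put $\|z\|^2=\sum_u\|z_u\|^2$.

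For a nonempty set $\mathcal E\subseteq[0,\infty)$ and a set $\mathcal S\subseteq(0,\infty)$, the family $\mathcal I(\mathcal E,\mathcal S)$ contains all instances, of all sizes, for which $Q$ has its eigenvalues in $\mathcal E$ and $A$ has its $m$ singular values in $\mathcal S$. The choice $\mathcal S=\emptyset$ means that $m=0$.

**MPNNs** Each node has a state $h_u$, initialized with $z_u$ and any additional input features. A global node has a state $g$, initialized with a constant. A *channel* is one coordinate of the states of all nodes of one type. An MPNN is a finite sequence of the following steps.

- *Update.* Replace $h_u$ by $\mathsf{UPD}(h_u,g)$, using one function per node type, or replace $g$ by a function of $g$.
- *Product.* Multiply a channel by $Q$, $A$, or $A^\top$, and append the result to the states of the receiving nodes.
- *Projection.* Apply the orthogonal projector $\Pi_A$ onto $\ker A$ to a channel, and append the result.
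- *Pooling.* Append $\sum_u f(h_u,g)$ or $\min_u f(h_u,g)$ to $g$, where $u$ ranges over one node type.

The functions are arbitrary. We write $D$ for the number of products and projections and $R$ for the number of pooling steps. With $T$ layers of width $w$, both are $O(Tw)$. A *solver* is an MPNN that computes an output channel $\hat x$ without using the labels.

Products are the weighted-sum aggregations used in the proofs of Qian & Morris (2025). The other steps cover their projection, ratio test, and inner products. Messages that are nonlinear in the edge weights, including degree normalization, are not covered.

An MPNN is *homogeneous* if, for each fixed $g$, its node updates are 1-homogeneous, its summed functions are 2-homogeneous, and its minimized functions are 0-homogeneous. Bias-free ReLU layers, inner products, and ratio tests have these respective degrees.

## 2 Transferring guarantees from small to large instances

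This section states our results. All proofs are in Appendix A.2.

**Reproducing a run on a small instance** Our main result concerns the entire computation of the network.

**Theorem 1.** *Fix a homogeneous MPNN, and let $M=3(D+3)^2+R$. For every instance $I$, there is an instance $I'$ with $2M$ variables and $M$ constraints (none if $I$ has none) such that the following hold.*

1. *Every eigenvalue of $Q'$ is an eigenvalue of $Q$, and every singular value of $A'$ is a singular value of $A$.*
2. *For each node $u$ of $I'$, there are a node $\pi(u)$ of $I$ of the same type and a factor $\alpha_u>0$ such that $z'_u=\alpha_uz_{\pi(u)}$ and, after every step, $h'_u=\alpha_uh_{\pi(u)}$. The numbers $\alpha_u^2$ sum to $n$ over the variables and to $m$ over the constraints.*
3. *After every step, the global states on $I$ and $I'$ are equal.*

To evaluate a solver, we append steps that pool the quantities of interest. Examples are $\|\hat x-x^*\|^2$, $\|z\|^2$, the objective gap, and the violations $\|A\hat x-b\|^2$ and $\|\min(\hat x,0)\|^2$. Each requires $O(1)$ homogeneous steps, which we include in $D$ and $R$.

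A *guarantee* is any condition on the resulting global state. It may contain premises, as in: "if the initial gap is at most 1 and $\|z\|\le10$, then $\hat x$ is feasible and its gap is at most $10^{-3}$." Parts 1 and 3 immediately give the following.

**Corollary 2.** *A homogeneous MPNN satisfies a guarantee on all of $\mathcal I(\mathcal E,\mathcal S)$ if and only if it satisfies it on the members with at most $2M$ variables.*

For ReLU solvers without pooling, homogeneity costs nothing in the worst case. Suppose that such a solver satisfies $\|\hat x-x^*\|^2\le\gamma\|z\|^2$ on $\mathcal I(\mathcal E,\mathcal S)$. Multiply all node data by $t$, divide the states by $t$, and let $t\to\infty$. The limit is the same solver with its biases deleted, which therefore satisfies the same bound.

The size in Corollary 2 cannot be reduced, even if we accept a large loss in accuracy.

**Theorem 3.** *For all integers $d,r\ge1$, there is a homogeneous solver with $D=2d+r$ and $R=2$ that behaves as follows on $\mathcal I([1,3],\emptyset)$. It satisfies $\|\hat x-x^*\|\le2^{-r}\|x^*\|$ whenever $n\le d^2$, but it outputs $\hat x=0\ne x^*$ on an instance with $n=d^2+1$. Its products fit into $r$ layers of width $O(1+d/r)$.*

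Taking $r=T$ and $d=\Theta(Tw)$ gives the lower bound $\Omega(T^2w^2)$.

**Networks with biases** Biases give a network an absolute scale, which it can use to count nodes. To compensate, we let each node carry its own scale.

A *weighted instance* has an additional feature $\rho_u>0$ at each node, with $\sum_v\rho_v^2\ge\sum_i\rho_i^2$. On such an instance, we run an arbitrary MPNN using the functions
$$\rho_u\,\mathsf{UPD}(h_u/\rho_u,g),\qquad \rho_u^2\,f(h_u/\rho_u,g),\qquad f(h_u/\rho_u,g)\tag{2}$$
for updates, sums, and minima, respectively. For ReLU layers, this multiplies every bias by $\rho_u$. Ordinary instances correspond to $\rho\equiv1$.

**Theorem 4.**

1. *For every even $T\ge2$, there is a pooling-free ReLU solver with biases, $T$ layers, constant width, and weights bounded by an absolute constant that behaves as follows on $\mathcal I([1,3],\emptyset)$. It satisfies $\|\hat x-x^*\|\le2^{-T}\|x^*\|$ whenever $n\le2^{T-2}$, but has relative error at least $1/2$ on an instance of bounded degree.*
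2. *If any MPNN satisfies a guarantee on the weighted instances over $\mathcal I(\mathcal E,\mathcal S)$ with at most $2M$ variables, then it satisfies it on all of $\mathcal I(\mathcal E,\mathcal S)$.*
3. *The converse of part 2 holds for continuous pooling-free MPNNs and guarantees $\sum_ue(h_u)\le0$, where $e$ is a continuous function of the final state.*

Thus, for these guarantees, the scale feature introduces no spurious failures.

**Instances of linear size** The proof of Theorem 3 exploits the exact symmetry of $Q$. Relaxing this symmetry slightly allows much smaller instances.

Let $(Q_0,A_0)$ have their spectra in $(\mathcal E,\mathcal S)$, and let $J_V,J_C$ be square matrices with singular values in $[1-\eta,1+\eta]$. An *$\eta$-distorted instance* uses
$$J_VQ_0J_V^{-1},\qquad J_CA_0J_V^{-1},\qquad J_VA_0^\top J_C^{-1},\qquad J_V\Pi_{A_0}J_V^{-1}\tag{3}$$
in place of $Q$, $A$, $A^\top$, and $\Pi_A$. The replacement applies to the network, to the feasibility of $x^0$, and to (1).

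**Theorem 5.** *Let $\mathcal E$ and $\mathcal S$ be intervals, let $0<\eta\le1/5$, and fix a homogeneous solver without sum pooling. Suppose that $\|\hat x-x^*\|\le\gamma\|z\|$ on all $\eta$-distorted instances with at most $C((D+1)/\eta^2+R)$ nodes, where $C$ is an absolute constant. Then*
$$\|\hat x-x^*\|\le\frac{1+\eta}{1-\eta}\,\gamma\,\|z\|$$
*on all of $\mathcal I(\mathcal E,\mathcal S)$. The linear dependence on $D$ is necessary.*

**Training on small instances** Theorem 1 has two consequences for training. The first gives a training set that does not depend on the network. The second shows that large instances provide no gradient that a small instance cannot provide.

**Theorem 6.**

1. *Let $\mathcal E,\mathcal S$ be bounded, and normalize instances so that $\|z\|=1$. Consider a class of homogeneous MPNNs with common bounds $D,R$, each of which computes $\|z\|^2$ and a loss in its global state. Suppose that these losses are $L$-Lipschitz in the entries of normalized instances with $2M$ variables. For every $\varepsilon>0$, there is one set of $(2+LM/\varepsilon)^{O(M^2)}$ such instances with the following property. For every network in the class, the loss on every normalized member of $\mathcal I(\mathcal E,\mathcal S)$ is at most $\varepsilon$ plus the largest loss on this set.*
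2. *Consider a bias-free, pooling-free ReLU solver with $W$ weights, trained by $N$ steps of gradient descent on the sum of $\|\hat x-x^*\|^2$ over a finite set of arbitrarily large instances. There is a single instance with $O(N^2D^2+NW)$ variables on which gradient descent, with the same initialization and step sizes, produces exactly the same iterates.*

For minibatch training, part 2 with $N=1$ replaces each batch by one instance with $O(D^2+W)$ variables.

**Certifying a solver for all sizes** Instead of searching small instances for a failure, one can give a proof that there is none. The proof uses two kinds of objects, defined precisely in Appendix A.1.

- A *record* is the vector of $O(D)$ numbers that a single node holds, sends, and receives. It is *locally consistent* if it arises by running that node alone on arbitrary incoming values.
- A *mode* is a vector of the same format that satisfies the network's linear relations when $Q$ or $A$ is replaced by a scalar.

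We write $\xi$ for variable records and $\zeta$ for constraint records.

**Theorem 7.** *Let $\mathcal E,\mathcal S$ be compact and nonempty. Fix a continuous, homogeneous, pooling-free MPNN without additional input features, and a continuous 2-homogeneous loss $\ell$ of a node's data and final state. The following are equivalent.*

1. *The bound $\sum_u\ell_u\le\gamma\|z\|^2$ holds on all of $\mathcal I(\mathcal E,\mathcal S)$.*
2. *For every $\gamma'>\gamma$, there are symmetric matrices $P_Q,P_A,P_C$ of order $O(D)$ such that*
$$\ell(\xi)-\gamma'\|z(\xi)\|^2\le\xi^\top(P_Q+P_A)\xi,\qquad \ell(\zeta)-\gamma'\|z(\zeta)\|^2\le\zeta^\top P_C\zeta\tag{4}$$
*for all locally consistent records, and*
$$\xi^\top P_Q\xi\le0\ \text{ for all }Q\text{-modes},\qquad \xi^\top P_A\xi+\zeta^\top P_C\zeta\le0\ \text{ for all }A\text{-modes}.\tag{5}$$

Neither condition involves a graph. Condition (4) concerns a feed-forward computation at one node, and (5) consists of linear matrix inequalities indexed by one scalar.

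### 2.1 Complexity analysis

The proof of Theorem 1 is constructive. Given the run and spectral decompositions of $Q$ and $A$, it eliminates $O(n)$ linear dependencies among vectors of dimension at most $M$. This takes $O(nM^3)$ arithmetic operations.

Theorem 4 also makes verification over all sizes decidable. Consider a pooling-free ReLU solver with rational weights and biases, closed rational intervals $\mathcal E,\mathcal S$, and the guarantee $\|\hat x-x^*\|^2\le\gamma\|z\|^2$ with rational $\gamma$. It fails at some size if and only if it fails on a weighted instance with at most $2M$ variables. The latter is an existential sentence over the reals of polynomial length: ReLUs and projections have polynomial descriptions, and each spectral bound can be expressed by a matrix factorization. The problem is therefore in PSPACE, since the existential theory of the reals is (Canny, 1988).

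## 3 Conclusion

We showed that a homogeneous MPNN for convex quadratic programming exhibits all of its behavior on instances whose size is quadratic in depth times width. This bound is optimal, and biases can turn it into an exponential one. For training data, the results suggest varying the scales of the nodes and slightly perturbing the two message directions.

Our guarantees are worst-case statements. The small instances are generally dense, even when the large ones are sparse, and the training set in part 1 of Theorem 6 has exponentially many members. We do not show that a small average loss on one random family implies a small loss at larger sizes. Doing so for sparse random instances of size polynomial in the depth remains open.

## A Appendix

### A.1 Extended notation

Fix an MPNN and its run on an instance. We collect the relevant vectors as the columns of two matrices.

- The matrix $X\in\mathbb R^{n\times k}$ contains $c$, $x^0$, $x^*$, $s^*$, $Qx^*$, and $A^\top\lambda^*$. It also contains every operand and result of a product or projection that lives on the variable nodes.
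- The matrix $Y\in\mathbb R^{m\times l}$ contains $b$, $\lambda^*$, and every operand and result that lives on the constraint nodes. For each projection $\bar y=\Pi_Ay$, it also contains the unique $\lambda$ with $y-\bar y=A^\top\lambda$.

The *records* are the rows $\xi_v$ of $X$ and $\zeta_i$ of $Y$, written as column vectors. Since $k\le2D+6$ and $l\le D+2$,
$$\frac{k(k+1)}2+\frac{l(l+1)}2+R+1\le M.\tag{6}$$

The *relations* of the network are the following equations:

- $Ax^0=b$ and $Ax^*=b$;
- the definitions of the columns $Qx^*$ and $A^\top\lambda^*$;
- the defining equation of each product;
- $A\bar y=0$ and $A^\top\lambda=y-\bar y$ for each projection, which together characterize $\bar y=\Pi_Ay$.

Each relation has one of the forms
$$QXa=Xa',\qquad AXa=Ya',\qquad A^\top Ya=Xa',\tag{7}$$
with coefficient vectors $a,a'$ that depend only on the network.

A *$Q$-mode* is a vector $\xi\in\mathbb R^k$ for which one scalar $\mu\in\mathcal E$ satisfies $\mu\,\xi^\top a=\xi^\top a'$ in all relations of the first form.

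An *$A$-mode* is a pair $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^l$ for which one scalar $\sigma$ satisfies $\sigma\,\xi^\top a=\zeta^\top a'$ in all relations of the second form and $\sigma\,\zeta^\top a=\xi^\top a'$ in all relations of the third form. We require either $\sigma\in\mathcal S$, or $\sigma=0$ and $\zeta=0$. In the latter case, the mode is *null*. Scalar multiples of modes are modes.

For a pooling-free network, a vector in $\mathbb R^k$ or $\mathbb R^l$ prescribes a node's data and all values that it receives. It thus determines all of the node's states. The vector is *locally consistent* if its operand entries agree with these states. For a variable node, we additionally require $x_v^0\ge0$ and the three conditions in (1) that concern coordinate $v$, using the recorded entries for $Qx^*$ and $A^\top\lambda^*$. We denote the data and the loss determined by a record by $z(\cdot)$ and $\ell(\cdot)$.

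### A.2 Omitted proofs

We use the conic form of Carathéodory's theorem: a nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

#### A.2.1 Small instances reproduce every run

We first show that the relations constrain $X$ and $Y$ only through their Gram matrices.

**Lemma 8.**

1. *Suppose that $(X,Y)$ satisfies the relations for matrices with spectra in $(\mathcal E,\mathcal S)$. Then $X^\top X$ is a finite sum of terms $\xi\xi^\top$ over $Q$-modes, and $(X^\top X,Y^\top Y)$ is a finite sum of terms $(\xi\xi^\top,\zeta\zeta^\top)$ over $A$-modes.*
2. *Conversely, let $N\ge1$, and suppose that $X\in\mathbb R^{2N\times k}$ and $Y\in\mathbb R^{N\times l}$ have such decompositions with at most $N$ terms each. Then there are a symmetric $Q\in\mathbb R^{2N\times2N}$ and an $A\in\mathbb R^{N\times2N}$, with spectra in $(\mathcal E,\mathcal S)$, for which $(X,Y)$ satisfies the relations. If $\mathcal S=\emptyset$, the same holds with $Y$ and $A$ having no rows.*

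*Proof.* For part 1, write $Q=E\operatorname{diag}(\mu)E^\top$ and $A=U[\operatorname{diag}(\sigma)\ \ 0]V^\top$ with orthogonal $E,U,V$. In these bases, (7) holds row by row. Hence, the rows of $E^\top X$ are $Q$-modes. The first $m$ rows of $V^\top X$, paired with the rows of $U^\top Y$, are $A$-modes, and the remaining rows are null modes. Orthogonal matrices preserve Gram matrices, which gives both decompositions.

For part 2, recall that two matrices of the same shape with equal Gram matrices differ by an orthogonal factor on the left.

Stack the $Q$-modes as the rows of a matrix $X_Q$, and pad it with zero rows to $2N$ rows. Let $\mu$ list their scalars, using any element of $\mathcal E$ for a zero row. Then $X=EX_Q$ for an orthogonal $E$. The matrix $Q=E\operatorname{diag}(\mu)E^\top$ satisfies
$$QXa=E\operatorname{diag}(\mu)X_Qa=EX_Qa'=Xa'.$$

Next, place the non-null $A$-modes in the first $N$ rows of $X_A\in\mathbb R^{2N\times k}$ and in the corresponding rows of $Y_A\in\mathbb R^{N\times l}$. Place the null modes in the last $N$ rows of $X_A$. Fill unused rows with zeros, assigning any element of $\mathcal S$ to those among the first $N$. Then $X=VX_A$ and $Y=UY_A$ for orthogonal $U,V$. The matrix $A=U[\operatorname{diag}(\sigma)\ \ 0]V^\top$ satisfies
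$$AXa=UY_Aa'=Ya',\qquad A^\top Ya=VX_Aa'=Xa'$$
in the respective relations. The second identity uses $\xi^\top a'=0$ for null modes.

If $\mathcal S=\emptyset$, all $A$-modes are null. Then $Xa'=0$ in every relation of the third form, as required. ∎

*Proof of Theorem 1.* Let $\mathcal E$ and $\mathcal S$ be the actual spectra of $I$, and let $X,Y$ describe the run on $I$. If $m=0$, omit the constraint nodes below.

*Selecting the nodes.* For each minimum over the variable nodes, select a node attaining it, and give these nodes weight $p_v=1$. To each remaining variable node, associate the vector
$$\bigl(\xi_v\xi_v^\top,\ 1,\ f_1(v),f_2(v),\dots\bigr),$$
where $f_j(v)$ is its contribution to the $j$-th sum over the variable nodes. Apply Carathéodory's theorem to the sum of these vectors. By (6), we obtain positive weights on at most $M$ nodes in total such that
$$\sum_vp_v\xi_v\xi_v^\top=X^\top X,\qquad \sum_vp_v=n,\qquad \sum_vp_vf_j(v)=\sum_{v\in[n]}f_j(v)\ \text{ for all }j.\tag{8}$$
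Do the same for the constraint nodes.

Splitting a node into copies whose positive weights add up to its weight preserves (8). We may therefore assume that there are exactly $2M$ variable nodes and $M$ constraint nodes. Let $\pi(u)$ be the origin of node $u$, and put $\alpha_u=\sqrt{p_u}$. For any channel $y$ on $I$, define $y'_u=\alpha_uy_{\pi(u)}$. This map is linear. Applying it to the columns of $X$ and $Y$ gives $X'$ and $Y'$ with
$$X'^\top X'=X^\top X,\qquad Y'^\top Y'=Y^\top Y.$$

*Constructing the matrices.* Part 1 of Lemma 8 decomposes these Gram matrices into modes. By Carathéodory's theorem and (6), at most $M$ modes are needed in each decomposition. Part 2 then gives $Q'$ and $A'$, with spectra in $(\mathcal E,\mathcal S)$, for which $(X',Y')$ satisfies all relations.

*Checking the labels.* Give node $u$ the data $\alpha_uz_{\pi(u)}$, and scale any additional features likewise. The relations give $A'(x^0)'=A'(x^*)'=b'$ and
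$$Q'(x^*)'+c'-A'^\top(\lambda^*)'=(Qx^*+c-A^\top\lambda^*)'=(s^*)'.$$
Positive scaling preserves nonnegativity and complementarity. Thus, $I'$ is an instance.

*Checking the run.* We prove parts 2 and 3 by induction over the steps.

- Updates preserve the claim by 1-homogeneity, because the global states agree.
- Products and projections preserve it because $(X',Y')$ satisfies the relations.
- A sum on $I'$ equals $\sum_u\alpha_u^2f_j(\pi(u))$ by 2-homogeneity. By (8), this is its value on $I$.
- By 0-homogeneity, a minimum on $I'$ ranges over a subset of the values on $I$. This subset contains the minimum. ∎

#### A.2.2 Quadratic size is necessary

All our lower bounds modify one solver for $\mathcal I([1,3],\emptyset)$. Put $K=Q-2I$, so that $\|K\|\le1$. Multiplying by $K$ takes one product. Starting from zero, iterate
$$x\leftarrow\max\bigl(0,-(Kx+c)/2\bigr).\tag{9}$$
This map is a $\frac12$-contraction, and $x^*$ is its fixed point by (1). Its $r$-th iterate therefore satisfies $\|x^{(r)}-x^*\|\le2^{-r}\|x^*\|$.

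Moreover, (1) gives $x^{*\top}Qx^*=-c^\top x^*$, so $\|x^*\|\le\|c\|$. If $c=-\mathbf 1$, then $x^*\ne0$.

*Proof of Theorem 3.* Let $e_1,\dots,e_d,f_1,\dots,f_d$ be the standard basis of $\mathbb R^{2d}$. We define $d^2+1$ node types, each with an outgoing vector $\phi$ and an expected incoming vector $\psi$:
$$\phi_{jk}=e_j+f_k,\quad\psi_{jk}=\beta f_k\quad(j,k\in[d]),\qquad\qquad \phi_0=\sum_kf_k,\quad\psi_0=\beta\sum_je_j.$$
Here, $\beta>0$ is fixed below.

For weights $p_\tau\ge0$, consider $\sum_\tau p_\tau\phi_\tau\psi_\tau^\top$. Its entry $(e_j,f_k)$ is $\beta p_{jk}$, its entry $(f_k,e_j)$ is $\beta p_0$, and its other off-diagonal entries vanish. Hence,
$$\sum_\tau p_\tau\phi_\tau\psi_\tau^\top\ \text{ is symmetric}\iff\text{all }p_\tau\text{ are equal}.\tag{10}$$

*The large instance.* Let $\Phi$ and $\Psi$ have one row $\phi_\tau$ and $\psi_\tau$, respectively, per type. The matrix $\Phi$ has full column rank. Indeed, a vector orthogonal to all $\phi_{jk}$ is a multiple of $\sum_je_j-\sum_kf_k$, which is not orthogonal to $\phi_0$.

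By (10), $\Phi^\top\Psi$ is symmetric. With the pseudoinverse $\Phi^+$, the matrix
$$K_0=\Psi\Phi^++(\Psi\Phi^+)^\top-(\Phi^+)^\top\Phi^\top\Psi\Phi^+$$
is thus symmetric and satisfies $K_0\Phi=\Psi$. It is proportional to $\beta$, so we can fix $\beta$ with $\|K_0\|\le1$.

Assign distinct positive integers $t_\tau$ to the types. The large instance has $Q=2I+K_0$ and one node with inputs $(c_v,x_v^0)=(-1,t_\tau)$ for each type.

*The solver.* By interpolating on the unit circle, choose continuous 1-homogeneous functions $\phi,\psi\colon\mathbb R^2\to\mathbb R^{2d}$ that take the values $\phi_\tau,\psi_\tau$ at $(-1,t_\tau)$. Let $\mathcal R$ be the union of the closed rays through these points.

Using $2d$ products, node $v$ obtains $y_v=\sum_uK_{vu}\phi(c_u,x_u^0)$ and computes
$$\delta_v=\operatorname{dist}\bigl((c_v,x^0_v),\mathcal R\bigr)+\|y_v-\psi(c_v,x_v^0)\|_1.$$
The global node pools $\Delta=\sum_v\delta_v^2$ and $Z=\|c\|^2+\|x^0\|^2$.

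Suppose that $\Delta=0$ and $Z>0$. Then every node has inputs $\alpha_v(-1,t_\tau)$ for some type $\tau$ and some $\alpha_v\ge0$, and it receives $\alpha_v\psi_\tau$. Let $p_\tau$ be the sum of $\alpha_v^2$ over the nodes of type $\tau$. The matrix
$$\sum_\tau p_\tau\phi_\tau\psi_\tau^\top=\sum_{v,u}K_{vu}\,\phi(c_v,x_v^0)\,\phi(c_u,x_u^0)^\top$$
is symmetric. By (10) and $Z>0$, every type occurs, so $n>d^2$.

The inputs $(K,c,x^0)$ with $n\le d^2$ and $Z=1$ form a finite union of compact sets, on which $\Delta$ is continuous and positive. By homogeneity, there is a $\delta>0$ such that $\Delta\ge\delta Z$ whenever $n\le d^2$. The solver outputs
$$\hat x=\min\{1,\Delta/(\delta Z)\}\,x^{(r)},$$
or zero if $Z=0$. This equals $x^{(r)}$ for $n\le d^2$ and zero on the large instance.

The $2d$ products do not depend on each other, and $\delta_v$ can be accumulated in one channel. They can thus be spread over the $r$ layers of (9). ∎

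#### A.2.3 Networks with biases

*Proof of Theorem 4.*

*Part 1.* Let $T=2k$ and $\operatorname{clip}(t)=\min(1,\max(0,t))$. Alongside $T$ iterations of (9), compute the following two recurrences, one after the other, for $k$ steps each:
$$a^{(0)}=\mathbf 1,\qquad a^{(t+1)}=\operatorname{clip}\bigl(Ka^{(t)}/2\bigr),$$
$$y^{(0)}=\max\bigl(0,2a^{(k)}-\mathbf 1\bigr),\qquad y^{(t+1)}=\operatorname{clip}\bigl(y^{(t)}+8Ky^{(t)}\bigr).$$
Output $\hat x=x^{(T)}+y^{(k)}$.

Since $\|a^{(k)}\|\le2^{-k}\sqrt n$, all entries of $a^{(k)}$ are at most $1/2$ when $n\le2^{T-2}$. In this case, $y^{(k)}=0$ and $\hat x=x^{(T)}$.

Now take the complete 16-ary tree of depth $k$. Its adjacency matrix is $B+B^\top$, where $B$ maps children to parents and has norm 4. Let $K=(B+B^\top)/8$ and $c=-\mathbf 1$.

By induction, $a^{(t)}_v=1$ at every node of height at least $t$, since 16 children of value 1 contribute $16/8=2$ to $Ka^{(t)}$. Thus, $y^{(0)}=1$ at the root. This value spreads by one level per step, so $y^{(k)}=\mathbf 1$. As $\|x^*\|\le\sqrt n$, we get
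$$\|\hat x-x^*\|\ge\sqrt n-2^{-T}\|x^*\|\ge\|x^*\|/2.$$

*Part 2.* Include $\rho_u$ in the state of node $u$. The functions in (2) then define a homogeneous MPNN, which agrees with the original one when $\rho\equiv1$.

Apply Theorem 1 to an ordinary instance that violates the guarantee. The resulting instance has $\rho_u=\alpha_u$, so that $\sum_v\rho_v^2=n\ge m=\sum_i\rho_i^2$. It has the same global state and therefore also violates the guarantee.

*Part 3.* Suppose that $\sum_u\rho_u^2e(h_u/\rho_u)>0$ on a weighted instance. By continuity, we may assume that all $\rho_u^2$ are rational and that $\sum_v\rho_v^2>\sum_i\rho_i^2$. Multiplying all data and scales by a common factor preserves the violation. Hence, we may also assume that the $\rho_u^2$ are integers and that $n''=\sum_v\rho_v^2$ and $m''=\sum_i\rho_i^2$ satisfy $n''-n\ge m''-m$.

Let $E_V\colon\mathbb R^n\to\mathbb R^{n''}$ be the isometry that replaces $y_v$ by $\rho_v^2$ copies of $y_v/\rho_v$. Define $E_C$ analogously. By the dimension inequality, there is a matrix $F$ with $FE_V=0$ and $FF^\top=I-E_CE_C^\top$. For an eigenvalue $\mu$ of $Q$ and a singular value $\sigma$ of $A$, put
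$$Q''=E_VQE_V^\top+\mu(I-E_VE_V^\top),\qquad A''=E_CAE_V^\top+\sigma F,$$
omitting $A''$ if $m=0$. These matrices have their spectra in $(\mathcal E,\mathcal S)$, and
$$Q''E_V=E_VQ,\qquad A''E_V=E_CA,\qquad A''^\top E_C=E_VA^\top.$$
The last two identities imply $\Pi_{A''}E_V=E_V\Pi_A$.

Give each copy of node $u$ the data $z_u/\rho_u$. By these identities, this defines an ordinary instance. By induction over the steps, each copy has state $h_u/\rho_u$. The guarantee is therefore violated on this instance. ∎

#### A.2.4 Distorted instances of linear size

We use the following theorem of Batson et al. (2012). For every matrix $X$ with $k$ columns and every $\eta\in(0,1)$, there are nonnegative row weights $p$, at most $\lceil k/\eta^2\rceil$ of them nonzero, such that
$$(1-\eta)\|Xa\|\le\|\operatorname{diag}(p)^{1/2}Xa\|\le(1+\eta)\|Xa\|\quad\text{for all }a.\tag{11}$$

*Proof of Theorem 5.* Fix an instance and its run, and add $\hat x$ as a column of $X$. Keep one minimizer for each pooling step, with weight 1. Apply (11) to the remaining rows of $X$ and, separately, of $Y$. The resulting matrices $X',Y'$ of scaled rows preserve the norms of all column combinations within the factors $1\pm\eta$.

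Split variable nodes until the row counts satisfy $n'\ge m'+k+l$. In total, there are $O((D+1)/\eta^2+R)$ nodes.

Let $\mathcal U=\operatorname{range}Y$ and $\mathcal V=\operatorname{range}X+A^\top\mathcal U$, with orthogonal projectors $P_{\mathcal U}$ and $P_{\mathcal V}$. Extend these two spaces by orthogonal direct sums to dimensions $m'$ and $n'$. For any $\mu\in\mathcal E$ and $\sigma\in\mathcal S$, define
$$Q_0=(P_{\mathcal V}Q|_{\mathcal V})\oplus\mu I,\qquad A_0=(P_{\mathcal U}A|_{\mathcal V})\oplus\sigma[I\ \ 0],$$
omitting $A_0$ if $m=0$. The last block exists because $\dim\mathcal V\le k+l$.

The eigenvalues of $Q_0$ lie in the interval $\mathcal E$. Since $A_0^\top$ agrees with $A^\top$ on $\mathcal U$, the singular values of $A_0$ lie in the interval $\mathcal S$. The pair $(X,Y)$ still satisfies all relations for $(Q_0,A_0)$, because both sides of each relation lie in $\mathcal U$ or $\mathcal V$.

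Define $J_V(Xa)=X'a$. By (11), this is a well-defined bijection between the two ranges. Extend it by an isometry between their orthogonal complements, and define $J_C$ in the same way. Both maps have singular values in $[1-\eta,1+\eta]$.

The pair $(X',Y')$ now satisfies the relations for the operators (3). As in the proof of Theorem 1, the scaled data form a distorted instance whose run is the scaled run. Consequently,
$$(1-\eta)\|\hat x-x^*\|\le\|\hat x'-(x^*)'\|\le\gamma\|z'\|\le\gamma(1+\eta)\|z\|.$$

*The lower bound.* Choose a continuous 1-homogeneous function $\phi\colon\mathbb R^2\to\mathbb R^d$ with $\phi(-1,j)=e_j$ for $j\in[d]$, whose coordinates have disjoint supports. Consider the solver
$$\hat x_v=x^{(r)}_v+d\min_{j\in[d]}\Bigl|\sum_uK_{vu}\phi_j(c_u,x^0_u)\Bigr|.$$
It has $D=d+r$ and uses no pooling.

If $n<d$, then some coordinate of $\phi$ vanishes at all nodes, so $\hat x=x^{(r)}$. On a distorted instance over $\mathcal I([1,3],\emptyset)$, we have $\|K\|\le(1+\eta)/(1-\eta)\le3/2$. The error is then at most $(3/4)^r\|z\|$.

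In contrast, take $n=d$, $K=\mathbf 1\mathbf 1^\top/d$, and inputs $(-1,j)$. Then $\hat x=x^{(r)}+\mathbf 1$, so the error is at least $\sqrt d/2$, while $\|z\|=O(d^{3/2})$. For $r=d$ large, this exceeds $\frac32(3/4)^r\|z\|$. Thus, instances with fewer than $D/2$ nodes do not suffice. ∎

#### A.2.5 Training on small instances

*Proof of Theorem 6.*

*Part 1.* The normalized instances with $2M$ variables and either $M$ or no constraints form two sets of radius $O(\sqrt M)$ in dimension $O(M^2)$. Take a maximal $\varepsilon/L$-separated subset of each. The standard volume bound gives the stated cardinality.

Fix a network and a normalized instance of any size. Theorem 1 gives a member of one of the two sets with the same loss. This member lies within distance $\varepsilon/L$ of a selected instance, whose loss differs by at most $\varepsilon$.

*Part 2.* The disjoint union of the training instances is an instance $I$. Its loss is the sum of their losses, since products and projections act blockwise. Let $\theta_0,\dots,\theta_N$ be the iterates of gradient descent. Gradients are computed by backpropagation, with any fixed convention for the derivative of ReLU at zero.

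For fixed weights, backpropagation is itself a homogeneous MPNN:

- Each node stores its forward activations, and variable nodes initialize their adjoints with $2(\hat x_v-x_v^*)$.
- Passing through a linear layer or a ReLU is jointly 1-homogeneous in the activations and adjoints.
- The adjoint of a product is a product, and the adjoint of a projection is a projection.
- Each gradient entry is a sum, over the nodes, of adjoints times activations. These terms are 2-homogeneous.

Concatenate the forward and backward passes for $\theta_0,\dots,\theta_{N-1}$. This yields one homogeneous MPNN with at most $2ND$ products and projections and at most $2NW$ pooling steps. By Theorem 1, there is an instance $I'$ with $O(N^2D^2+NW)$ variables that has the same gradient as $I$ at each of these $N$ points. By induction, gradient descent on $I'$ produces $\theta_1,\dots,\theta_N$. ∎

#### A.2.6 Certificates are complete

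*Proof of Theorem 7.* Fix $\gamma'>\gamma$, and put $e(\cdot)=\ell(\cdot)-\gamma'\|z(\cdot)\|^2$.

*Part 2 implies part 1.* The records of an actual run are locally consistent. Summing (4) over the nodes gives
$$\sum_u\ell_u-\gamma'\|z\|^2\le\langle P_Q,X^\top X\rangle+\langle P_A,X^\top X\rangle+\langle P_C,Y^\top Y\rangle.$$
By part 1 of Lemma 8 and (5), the right-hand side is nonpositive. Now let $\gamma'$ tend to $\gamma$.

*Part 1 implies part 2.* Let $\mathcal B$ be the convex hull of the points
$$\bigl(\xi\xi^\top,\ \xi\xi^\top,\ 0,\ e(\xi)\bigr)\qquad\text{and}\qquad\bigl(0,\ 0,\ \zeta\zeta^\top,\ e(\zeta)\bigr)$$
over all locally consistent records of unit norm. By continuity, $\mathcal B$ is compact.

Let $\mathcal K_Q$ be the convex cone generated by $\xi\xi^\top$ over the $Q$-modes. Let $\mathcal K_A$ be the convex cone generated by $(\xi\xi^\top,\zeta\zeta^\top)$ over the $A$-modes. Since $\mathcal E$ and $\mathcal S$ are compact, each cone is generated by a compact set of total trace one and is therefore closed. Put $\mathcal K=\mathcal K_Q\times\mathcal K_A\times[0,\infty)$.

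We claim that $\mathcal B\cap\mathcal K=\emptyset$. Suppose that there is a common point. By homogeneity, we can absorb its convex coefficients into the records. This gives matrices $X,Y$ with locally consistent rows such that:

- their squared entries sum to one;
- the values of $e$ on their rows have a nonnegative sum;
- their Gram matrices decompose into modes.

Pad $X$ and $Y$ with zero rows, which are locally consistent, until part 2 of Lemma 8 applies. We obtain $Q$ and $A$ for which all relations hold. Together with local consistency, this shows that the recorded data form an instance in $\mathcal I(\mathcal E,\mathcal S)$. By induction over the steps, its run has exactly the records $X,Y$.

If $z=0$, then the whole run would vanish by homogeneity, contradicting the normalization. Hence, $z\neq0$, and part 1 implies that the values of $e$ sum to at most $(\gamma-\gamma')\|z\|^2<0$. This contradiction proves the claim.

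A compact convex set and a disjoint closed convex cone can be strictly separated. Thus, there is a linear functional
$$(\Gamma_1,\Gamma_2,\Gamma_3,t)\mapsto\langle P_Q,\Gamma_1\rangle+\langle P_A,\Gamma_2\rangle+\langle P_C,\Gamma_3\rangle-\tau t$$
that is positive on $\mathcal B$ and nonpositive on $\mathcal K$. Nonpositivity gives (5) and $\tau\ge0$. By compactness of $\mathcal B$, we can increase $\tau$ slightly while retaining positivity, so we may assume $\tau>0$. Dividing by $\tau$ gives (4) for records of unit norm, and homogeneity extends it to all locally consistent records. ∎
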